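# Bounds for the Computational Power of Analog Neural Nets of Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maass proved that polynomial size neural nets of constant depth, with piecewise polynomial activation functions of constant degree and arbitrary real weights, compute only boolean functions in $TC^0$. We give a digital simulation that requires neither constant depth nor constant degree. Any net of size $s$ with piecewise rational activation functions and arbitrary real weights can be replaced by $s^{O(1)}$ bits. From these bits its output on a boolean input is computed in polynomial time with an oracle from the second level of the counting hierarchy. Thus polynomial size nets of any depth compute only functions in $P^{PP^{PP}}/\mathrm{poly}$, where the previous bound was $PSPACE/\mathrm{poly}$. The result extends to sigmoid nets with one hidden layer and unrestricted weights. The proof replaces the real weight vector by a vote among complex weight vectors. For constant depth we also sharpen Maass's theorem to a simulation that preserves the depth.

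**Keywords:** Neural networks, analog computing, real weights, threshold circuits, counting hierarchy

## 1 Introduction

We study feedforward nets whose gates compute $\gamma^g(Q^g(y_1,\ldots,y_m))$, where $Q^g$ is a polynomial with arbitrary real coefficients and $\gamma^g$ is an activation function. The inputs and the output of the net are bits, but the internal signals are exact real numbers. We assume no bound on the weights and no gap between accepted and rejected inputs. The question is how much such a net can gain from the infinite precision of its weights.

The basic result is Theorem 3.1 of Maass [M]. Suppose that the size is polynomial, the activation functions are piecewise polynomial, and the depth and all degrees are constant. Then the net can be simulated by a threshold circuit of polynomial size and larger constant depth with weights from $\{-1,0,1\}$. The proof introduces a variable for each product of weights and solves a system of linear inequalities in these variables. If the depth or the degree grows, the number of products is no longer polynomial. This happens already for the activation function $\max(0,y)$.

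For nets of unbounded depth one has to turn to the theory of computation over the reals. Allender et al. [ABKM] showed that real machines with a *fixed* finite set of constants decide in polynomial time exactly the boolean languages in $P^{\mathrm{PosSLP}}/\mathrm{poly}$. Here PosSLP is the problem of finding the sign of an integer given by a straight-line program. This result does not cover neural nets, which have polynomially many new real weights for each input length. These weights may generate a field of exponential degree. What does carry over is the method of Cucker and Grigoriev [CG], which identifies a sign vector by its position in a list generated in polynomial space. The resulting bound $PSPACE/\mathrm{poly}$ is, to our knowledge, the best in the literature.

Recently Andrews, Garg and Schost [AGS] placed the solvability of polynomial equations over $\mathbf C$ in the counting hierarchy. The same was shown over $\mathbf R$ by Meiburg [Me] and in [O]. These results concern polynomials with integer coefficients. The best procedure for real solvability [Me] uses three levels of counting, so a simulation that calls it as a subroutine would use three levels as well.

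Our main result, proved in section 3, is that two levels of counting and polynomially many bits suffice for nets of any depth with arbitrary real weights. The new point is that the simulation never isolates a weight vector and never tests whether a vector is real. We write down a system of equations with exponentially many complex solutions. Each solution that behaves correctly on a small sample receives a vote, and the outcome is read off by comparing two determinants. The non-real voters do no harm, because they too belong to a class of small learning complexity.

Section 2 contains a short argument for constant depth. It replaces the unspecified depth $O(1)$ in Maass's theorem by the depth of the given net. Section 4 applies the main result to sigmoid gates, to simulations without oracle, and to lower bounds.

**Definition 1.1** *A* net *$\mathcal N$ is an acyclic directed graph with $n$ input nodes and one output gate. A gate $g$ whose predecessors have values $y_1,\ldots,y_m$ has the value $\gamma^g(Q^g(y_1,\ldots,y_m))$. The degree of the real polynomial $Q^g$ is the* order *of $g$. For $x\in\{0,1\}^n$ we put $\mathcal N(x)=1$ if the value of the output gate is at least a given real number $T_{out}$, and $\mathcal N(x)=0$ otherwise.*

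*A function $\gamma$ is* piecewise rational *if there are thresholds $-\infty=t_0<t_1<\cdots<t_{r+1}=\infty$ such that for $t_i\le y<t_{i+1}$ it is a quotient of real polynomials whose denominator has no zero there. It is* piecewise polynomial *if all denominators are 1.*

*The* parameters *of $\mathcal N$ are all these coefficients and thresholds, including $T_{out}$. The* size *of $\mathcal N$ is the length of a description of its graph and its polynomials, in which exponents are written in binary and each parameter counts as one symbol. The* depth *of a gate is the largest number of gates on a path ending in it. The depth of $\mathcal N$ is that of its output gate.*

All nets in Maass's theorem have polynomial size in this sense. A *threshold circuit* is a net of order 1 in which every gate has the heaviside activation function $[y\ge 0]$. Parallel wires are allowed.

**Definition 1.2** *The levels of the counting hierarchy are $C_1P=PP$ and $C_{i+1}P=PP^{C_iP}$. The suffix "/poly" allows an advice string of polynomial length that depends only on the input length.*

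We use the standard fact that $FP^{\#P^A}=FP^{PP^A}$ for every oracle $A$. Thus one level of counting can add up exponentially many integers of polynomial bit-length.

**Definition 1.3** *A* program *of length $\ell$ is a sequence of $\ell$ additions, subtractions and multiplications, starting from variables and the constants $0,1$. We identify it with the integer polynomial that it computes. We write $\mathcal C_s$ for the set of programs of length at most $s$ in $y_1,\ldots,y_s$.*

A program of length $\ell$ has degree at most $2^\ell$, and the absolute values of its coefficients sum to at most $2^{2^\ell}$. We have $|\mathcal C_s|=2^{O(s\log s)}$.

## 2 A Depth-Preserving Simulation for Neural Nets of Constant Depth

**Theorem 2.1** *Fix $d$ and $k$. Let $(\mathcal N_n)$ be nets of polynomial size, depth at most $d$ and order at most $k$, with piecewise polynomial activation functions of degree at most $k$ and arbitrary real parameters. Assume that the gates of depth 1 have order 1.*

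*a) If the activation function of the output gate is monotone, then $(\mathcal N_n)$ can be simulated by threshold circuits of polynomial size and depth $d$.*

*b) In any case $(\mathcal N_n)$ can be simulated by threshold circuits of polynomial size and depth $d+1$ with weights from $\{-1,0,1\}$.*

**Remark 2.2** Part a) is an exact characterization, since threshold circuits are themselves nets of this type. Gates of higher order at depth 1 cost one more level, as one sees by inserting identity gates after the inputs. A depth-preserving simulation was known for sigmoid nets with polynomial weights and inverse polynomial output separation [MSS]. For nets with activation function $\max(0,y)$ and bounded precision, [VS] gives depth $3d+1$.

**Proof of Theorem 2.1:** For $l\ge1$ let $\mathcal V_l$ consist of the arrays of functions on $\{0,1\}^n$ that are real linear combinations of polynomially many threshold circuits of polynomial size and depth at most $l$.

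We claim that $\mathcal V_l$ is closed under products. It suffices to multiply two such circuits. Regard their output gates as threshold functions of a common list $z$ of boolean signals of depth less than $l$. Hansen and Podolskii [HP] proved that a threshold function of $m$ boolean variables is a sum of $m^{O(1)}$ functions $[L(z)=0]$, where each $L$ is affine with integer coefficients. For any integer $K>\max_z|L(z)|$ we have
$$[L=0]\,[L'=0]=[L+KL'=0]=[L+KL'\ge0]-[L+KL'\ge1].$$
This proves the claim.

Now let $g$ be a gate of depth $l$, and let $I$ be the argument of $\gamma^g$, viewed as a function of $x$. We show by induction that each $[I\ge t]$ has a threshold circuit of polynomial size and depth $l$, and that the value of $g$ lies in $\mathcal V_l$. If $l=1$, then $I$ is affine. If $l>1$, then $I\in\mathcal V_{l-1}$ by the claim and the induction hypothesis. In both cases one more gate computes $[I\ge t]$. If $P_i$ are the pieces of $\gamma^g$, then the value of $g$ is
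$$\sum_i\big([I\ge t_i]-[I\ge t_{i+1}]\big)P_i(I),$$
which lies in $\mathcal V_l$ by the claim.

For the output gate, the set $\{y:\gamma^g(y)\ge T_{out}\}$ is a disjoint union of polynomially many intervals. Since $I$ takes finitely many values, $\mathcal N_n$ is a sum of polynomially many terms $\pm[I\ge t]$. For monotone $\gamma^g$ a single test $[\pm I\ge t]$ suffices, which gives a). In general we obtain a circuit of depth $d+1$ whose output gate has polynomially bounded integer weights. By [GHR], such a circuit is equivalent to a polynomial size circuit of the same depth in which all weights are polynomially bounded integers. Replacing weights by parallel wires gives b). ∎

## 3 An Upper Bound for Neural Nets of Arbitrary Depth

**Theorem 3.1** *There are a language $O\in PP^{PP}$ and a polynomial time oracle machine $\mathcal M$ with the following property. Let $\mathcal N$ be a net of size $s$, of any depth and order, with piecewise rational activation functions and arbitrary real parameters. Then there is a string $a$ of $s^{O(1)}$ bits such that*
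$$\mathcal M^O(a,x)=\mathcal N(x)\qquad\text{for all }x\in\{0,1\}^n.$$
*The exponent is an absolute constant. In particular, arrays of such nets of polynomial size compute only functions in $P^{PP^{PP}}/\mathrm{poly}$.*

**Remark 3.2** A polynomial size net of order 2 with weights from $\{-1,0,1\}$ can evaluate a program without variables that is supplied as its boolean input. It can therefore solve PosSLP. The best known bound for PosSLP needs one level of counting [Me]. Thus arbitrary real weights cost only one level more than is currently needed for weights from $\{-1,0,1\}$. Removing the oracle from Theorem 3.1 would put PosSLP in $P/\mathrm{poly}$.

We derive Theorem 3.1 from the following statement about a single real point.

**Theorem 3.3** *There is a polynomial time algorithm with an oracle in $PP^{PP}$ with the following property. For every $s\geq 2$ and $\alpha\in\mathbf R^s$ there is a string $a$ of $s^{O(1)}$ bits such that, for all $C\in\mathcal C_s$, the algorithm decides on input $(a,C)$ whether $C(\alpha)\ge0$.*

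**Proof of Theorems 3.1 and 3.3:** The proof has four steps.

- Lemma 3.4 replaces each sign test by a comparison of two absolute values, which makes sense at complex points.
- Lemma 3.6 associates with each small sample of programs a finite set of complex points, at least one of which classifies the sample correctly.
- Lemmas 3.8 and 3.9 show that votes among these points recover all signs, and that the outcome of a vote is the sign of one integer.
- Lemmas 3.11 and 3.12 compute this sign with two levels of counting.

Several ingredients are borrowed. The iteration in Lemma 3.4 is the scaled Newton iteration for the sign function (see [Hi], ch. 5). Lemma 3.6 uses the critical point method [BPR], in the form that also appears in [Me]. Lemma 3.8 combines Occam's razor [BEHW] with the minimax view of boosting [F]; related arguments compress advice in [AD] and samples in [MY]. Lemmas 3.11 and 3.12 are variants of tools from [ABKM], [AGS] and [Me]. In particular, merging the last summation into the sign computation is a device of [Me].

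Call a system
$$f_j:=y_j^E-g_j(y_1,\ldots,y_\nu)=0\qquad(j=1,\ldots,\nu)$$
*monic* if the $g_j$ are integer polynomials of degree less than $E$. The $f_j$ form a Gröbner basis, since their leading monomials are pairwise coprime. Hence $\mathbf Q[y]/(f_1,\ldots,f_\nu)$ has as a basis the $\Delta:=E^\nu$ monomials with all exponents below $E$. Multiplication by $F\in\mathbf Z[y]$ has an integer matrix in this basis. We denote its trace by $\mathrm{Tr}(F)$ and its determinant by $\mathrm{Nm}(F)$.

We use the following known facts.

**(F1)** ([BPR], Theorem 4.1.2) Suppose that finitely many integer polynomials in $w$ variables, of degree at most $D$ (where $D\ge2$) and with coefficients of at most $\tau$ bits, are all positive at some real point. Then they are all positive at a rational point whose numerators and denominators have at most $\tau D^{O(w)}$ bits.

**(F2)** (Warren's bound, see [GJ]) Any $m\ge w$ real polynomials of degree at most $D$ in $w$ variables realize at most $(8eDm/w)^w$ sign vectors in $\{-1,0,1\}^m$.

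**(F3)** ([CLO], ch. 4) A monic system has $\Delta$ complex solutions $\beta$, counted with multiplicity, and $\mathrm{Nm}(F)=\prod_\beta F(\beta)$.

**(F4)** ([CDS]; see also [Me], Lemma 3) For a monic system let $J=\det(\partial f_i/\partial y_j)$. If $b\ge\deg(GJ)$, then $\mathrm{Tr}(G)$ is the constant term of the Laurent polynomial
$$y_1\cdots y_\nu\cdot G\cdot J\cdot\prod_{j=1}^{\nu}\ \sum_{i=0}^{b}g_j^{\,i}\,y_j^{-E(i+1)}.$$

Fix $s$ and $\alpha\in\mathbf R^s$, and put $\chi(C):=[C(\alpha)\ge0]$ for $C\in\mathcal C_s$. A program is *short* if its length is $s^{O(1)}$. A number is *exponential* if it is at most $2^{s^{O(1)}}$. All implied constants are absolute. The auxiliary numbers $K,m,E,K',L,N$ below are chosen in this order, as polynomial time computable functions of $1^s$ alone. Put $w:=s+1$.

**Lemma 3.4** *From $1^s$ and $C\in\mathcal C_s$ one can compute in polynomial time programs $A_C,B_C$ in $w$ variables that have no common zero in $\mathbf C^w$. Furthermore there is a point $\alpha^*\in\mathbf Q^w$ of exponential bit-length such that for all $C\in\mathcal C_s$*
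$$\chi(C)=1\Rightarrow|A_C(\alpha^*)|\ge3|B_C(\alpha^*)|,\qquad \chi(C)=0\Rightarrow|B_C(\alpha^*)|\ge3|A_C(\alpha^*)|.$$

**Proof:** For sufficiently small $\delta>0$ all polynomials $(2\chi(C)-1)(C+y_w)$ are positive at $(\alpha,\delta)$. By (F1) they are all positive at a rational point $\alpha^*$ of exponential bit-length. The value of a short program at $\alpha^*$ is again a rational number of exponential bit-length. Hence there is a $K=s^{O(1)}$ such that, with $R_i:=2^{2^{K-i}}$, all values $|(C+y_w)(\alpha^*)|$ lie in $[1/R_0,R_0]$.

Define
$$U_0=C+y_w,\quad V_0=1,\qquad U_{i+1}=U_i^2+V_i^2,\quad V_{i+1}=2R_{i+1}U_iV_i\qquad(0\le i<K).$$
These are short programs, since $R_i=R_{i+1}^2$ and $R_K=2$. A common complex zero of $U_{i+1},V_{i+1}$ is a common zero of $U_i,V_i$. Since $V_0=1$, there is none. Hence $A_C:=U_K+V_K$ and $B_C:=U_K-V_K$ have no common zero either.

Let $z_i=U_i(\alpha^*)/V_i(\alpha^*)$, so that $z_{i+1}=(z_i+1/z_i)/(2R_{i+1})$. This step preserves the sign. If $|z_i|\in[1/R_i,R_i]$, then $|z_i+1/z_i|\in[2,2R_i]$, and therefore $|z_{i+1}|\in[1/R_{i+1},R_{i+1}]$. Thus $z_K\in[\frac12,2]$ if $\chi(C)=1$, and $z_K\in[-2,-\frac12]$ if $\chi(C)=0$. In the first case $|z_K+1|\ge3|z_K-1|$. In the second case $|z_K-1|\ge3|z_K+1|$. ∎

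**Definition 3.5** *For $\beta\in\mathbf C^w$ and $\rho\in[1,2]$ define $h_{\beta,\rho}:\mathcal C_s\to\{0,1\}$ by*
$$h_{\beta,\rho}(C)=\big[\,|A_C(\beta)|>\rho\,|B_C(\beta)|\,\big].$$
*Let $\mathcal H$ be the set of all these functions. If $\beta$ has more than $w$ coordinates, only the first $w$ are used.*

The function $h_{\beta,\rho}$ is determined by the signs of $|A_C(\beta)|^2-\rho^2|B_C(\beta)|^2$ for $C\in\mathcal C_s$. These are exponentially many real polynomials of exponential degree in the $2w+1$ variables $\mathrm{Re}\,\beta$, $\mathrm{Im}\,\beta$, $\rho$. By (F2), $|\mathcal H|$ is exponential. We can therefore fix $m=s^{O(1)}$ with
$$(7/8)^m\,|\mathcal H|<1.\tag{1}$$
A *sample* is a sequence $T=(C_1,\ldots,C_m)$ of programs from $\mathcal C_s$ together with the bits $\chi(C_i)$. A function is *consistent* with $T$ if it agrees with $\chi$ on $C_1,\ldots,C_m$.

**Lemma 3.6** *From a sample $T$ one can compute in polynomial time a monic system in $\nu=w+m$ variables, with exponential $E$ and with short programs for the $g_j$, that has the following property. For at least one solution $\beta$, the function $h_{\beta,\rho}$ is consistent with $T$ for every $\rho\in[1,2]$.*

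**Proof:** Put $P_i=A_{C_i}^2-4B_{C_i}^2$ if $\chi(C_i)=1$, and $P_i=B_{C_i}^2-A_{C_i}^2$ otherwise. By Lemma 3.4 we have $P_i(\alpha^*)>0$. Hence
$$\Psi(y):=\sum_{i=1}^m\big(y_{w+i}^2\,P_i(y_1,\ldots,y_w)-1\big)^2$$
vanishes at the real point $y^*=(\alpha^*,P_1(\alpha^*)^{-1/2},\ldots,P_m(\alpha^*)^{-1/2})$.

Let $E\ge\deg\Psi$ be odd and exponential. Since $\alpha^*$ and the $P_i(\alpha^*)$ have exponential bit-length, there is a $K'=s^{O(1)}$ such that $\Lambda:=2^{2^{K'}}$ exceeds $\sum_j(y_j^*)^{E+1}$. The function
$$\Phi(y):=\Lambda\Psi(y)+\frac1{E+1}\sum_{j=1}^\nu y_j^{E+1}$$
tends to infinity with $\|y\|$ on $\mathbf R^\nu$. It therefore attains its minimum at some real point $\beta$, which solves the monic system
$$y_j^E+\Lambda\,\partial\Psi/\partial y_j=0\qquad(j=1,\ldots,\nu).$$
Short programs for the derivatives are obtained by the sum and product rules.

We have $\Lambda\Psi(\beta)\le\Phi(\beta)\le\Phi(y^*)<\Lambda$. Thus $\Psi(\beta)<1$, which forces $P_i(\beta)>0$ for all $i$. Consequently $|A_{C_i}(\beta)|>2|B_{C_i}(\beta)|$ if $\chi(C_i)=1$, and $|A_{C_i}(\beta)|<|B_{C_i}(\beta)|$ otherwise. ∎

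We have no efficient way to single out this real solution. Instead we admit all solutions that are consistent with $T$.

Let $Z_T$ be the multiset of the $\Delta=E^\nu$ complex solutions, and fix an exponential integer $L>\Delta|\mathcal C_s|$. There are fewer than $L$ ratios $|A_C(\beta)|/|B_C(\beta)|\in[0,\infty]$ with $C\in\mathcal C_s$ and $\beta\in Z_T$. So one of the intervals $(1+\frac iL,1+\frac{i+1}L)$ with $0\le i<L$ contains none of them. Fix such an interval, and write its midpoint as $\rho_T=r_T/(2L)$ with an integer $r_T$. Every ratio has distance at least $1/(2L)$ from $\rho_T$. Therefore, for all $C\in\mathcal C_s$ and $\beta\in Z_T$,

(2) the larger of $|A_C(\beta)|$ and $\rho_T|B_C(\beta)|$ is nonzero and is at least $1+\frac1{4L}$ times the smaller.

**Definition 3.7** *The* voters *of $T$ are those $\beta\in Z_T$, counted with multiplicity, for which $h_{\beta,\rho_T}$ is consistent with $T$. For $b\in\{0,1\}$ let $n_b(T,C)$ be the number of voters with $h_{\beta,\rho_T}(C)=b$. We say that $T$ is* right on *$C$ if $n_{\chi(C)}(T,C)>n_{1-\chi(C)}(T,C)$.*

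By Lemma 3.6 every sample has at least one voter.

**Lemma 3.8** *There are samples $T_1,\ldots,T_\kappa$ with $\kappa=s^{O(1)}$ such that, for every $C\in\mathcal C_s$, more than half of them are right on $C$.*

**Proof:** Let $\mu$ be any probability distribution on $\mathcal C_s$, and draw $C_1,\ldots,C_m$ independently from $\mu$. A function $h\in\mathcal H$ with $\mu\{h\ne\chi\}>\frac18$ is consistent with this sample with probability at most $(7/8)^m$. By (1) there is a sample $T$ with which no such function is consistent. Each voter of $T$ then errs with $\mu$-probability at most $\frac18$. By Markov's inequality, the set of $C$ on which at least half of the voters err has measure at most $\frac14$.

Thus for every $\mu$ some sample is right with probability at least $\frac34$. There are finitely many samples and programs. The minimax theorem therefore yields a distribution on samples under which, for every fixed $C$, a random sample is right on $C$ with probability at least $\frac34$.

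Draw $\kappa$ samples independently from this distribution. By Hoeffding's inequality, the probability that at most half of them are right on $C$ is at most $e^{-\kappa/8}$. For $\kappa>8\ln|\mathcal C_s|$ a union bound gives the claim. ∎

**Lemma 3.9** *From $T$, $r_T$ and $C$ one can compute in polynomial time programs $F_0,F_1$ such that the odd integer*
$$X(T,C):=2\big(\mathrm{Nm}(F_1)^2-\mathrm{Nm}(F_0)^2\big)+1$$
*is positive if $n_1(T,C)>n_0(T,C)$, and negative if $n_1(T,C)<n_0(T,C)$. Here $\mathrm{Nm}$ refers to the monic system of $T$.*

**Proof:** Let $N=80L(m+1)\Delta$. For $C'\in\mathcal C_s$ put
$$D_{C',1}=(2L\,A_{C'})^N,\qquad D_{C',0}=(r_T\,B_{C'})^N,\qquad D_{C'}=D_{C',0}+D_{C',1}.$$
Repeated squaring gives short programs for these polynomials. Let $\beta\in Z_T$ and $h=h_{\beta,\rho_T}(C')$. By (2) and Bernoulli's inequality, $D_{C',h}(\beta)\ne0$ and
$$|D_{C',h}(\beta)|\ge\Big(1+\frac N{4L}\Big)\,|D_{C',1-h}(\beta)|.$$
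Hence $D_{C'}(\beta)\ne0$, and for $b\in\{0,1\}$
$$\left|\frac{D_{C',b}(\beta)}{D_{C'}(\beta)}-[h=b]\right|\le\frac{4L}N=\frac1{20(m+1)\Delta}=:\theta.\tag{3}$$

Define
$$H=D_C\prod_{i=1}^mD_{C_i},\qquad F_b=H+D_{C,b}\prod_{i=1}^mD_{C_i,\chi(C_i)}.$$
Then $F_b(\beta)/H(\beta)-1$ is a product of $m+1$ quotients as in (3). It differs from the product of the corresponding bits by at most $(1+\theta)^{m+1}-1\le1/(10\Delta)$. The product of the bits is 1 precisely if $\beta$ is a voter that assigns the value $b$ to $C$. So $|F_b(\beta)/H(\beta)|$ is within $1/(10\Delta)$ of 2 for these $\beta$, and within $1/(10\Delta)$ of 1 for all others.

Multiplying over $Z_T$ and using (F3), we get $\mathrm{Nm}(H)\ne0$ and
$$0.9\cdot2^{n_b(T,C)}\le\left|\frac{\mathrm{Nm}(F_b)}{\mathrm{Nm}(H)}\right|\le1.11\cdot2^{n_b(T,C)}.$$
Since $2\cdot0.9>1.11$, the larger number of votes gives the determinant of larger absolute value. Both determinants are integers, and the claim follows. ∎

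It remains to compute the sign of $X(T,C)$. In the next definition and the two lemmas after it, "exponential" refers to the length of the input.

We first note that a product of exponentially many polynomial time computable elements $a_i\in\mathbf F_p^*$ can be computed in $FP^{\#P}$, where the prime $p$ is given in binary. With an $NP$ oracle one factors $p-1$ and finds a primitive root $\omega$. The sum of the discrete logarithms of the $a_i$ is the number of triples $(i,j,u)$ with $0\le u<j\le p-2$ and $\omega^j=a_i$. This is a $\#P$ function, and raising $\omega$ to this power gives the product.

**Definition 3.10** *A family of integers $X(z)$, indexed by bit strings $z$, is* summable *if $X(z)$ has exponential bit-length and there is a function $\xi\in FP^{\#P}$ such that*
$$X(z)\equiv\sum_u\xi(z,p,u)\pmod p$$
*for all primes $p$ above some exponential bound. Here $u$ ranges over the bit strings of a fixed polynomial length in $|z|+\lceil\log p\rceil$.*

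Integer constants are summable, and so are the sum and the product of two summable families.

**Lemma 3.11** *The integers $\mathrm{Nm}(F)$ form a summable family, indexed by $E$ in binary and by programs for $g_1,\ldots,g_\nu,F$.*

**Proof:** Let $\beta$ be a solution, and let $\beta_j$ be a coordinate of largest absolute value. If $|\beta_j|\ge1$, the $j$-th equation shows that $|\beta_j|$ is at most the sum of the absolute values of the coefficients of $g_j$. By (F3), $\mathrm{Nm}(F)$ therefore has exponential bit-length.

Put
$$S(t)=\sum_{k=1}^{\Delta}\frac{(-1)^{k-1}}k\,\mathrm{Tr}(F^k)\,t^k.$$
Every square matrix $W$ satisfies the formal identity $\det(I+tW)=\exp\sum_{k\ge1}(-1)^{k-1}\mathrm{tr}(W^k)t^k/k$. Hence $\mathrm{Nm}(F)$ is the coefficient of $t^\Delta$ in $\sum_{j=0}^\Delta S(t)^j/j!$. This polynomial has degree at most $\Delta^2$, and its denominators have no prime factor above $\Delta$.

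Recall that $\sum_{t\in\mathbf F_p^*}t^i$ equals $-1$ if $p-1$ divides $i$, and equals 0 otherwise. For $p-1>\Delta^2$ we obtain
$$\mathrm{Nm}(F)\equiv-\sum_{t\in\mathbf F_p^*}\ \sum_{j=0}^{\Delta}\frac{t^{-\Delta}S(t)^j}{j!}\pmod p.\tag{4}$$

We show that each summand of (4) is computable in $FP^{\#P}$. For $j!$ this was noted above. For $S(t)$, apply (F4) to $G=F^k$ for all $k\le\Delta$, with a common exponential value of $b$. The exponents in these Laurent polynomials are exponential in absolute value. If $p-1$ exceeds all of them, the constant term is congruent to $(-1)^\nu$ times the sum of the values on $(\mathbf F_p^*)^\nu$.

Each such value is computable in polynomial time. It requires only the given programs and their derivatives, powers, one $\nu\times\nu$ determinant and $\nu$ geometric sums. Thus $S(t)\bmod p$ is a single sum, over $k$ and $y\in(\mathbf F_p^*)^\nu$, of polynomial time computable residues. One $\#P$ query evaluates it. ∎

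**Lemma 3.12** *Let $X(z)$ be a summable family. There is a polynomial time algorithm with an oracle in $PP^{PP}$ with the following property. For every $\ell$ there is a prime $q$ of $\ell^{O(1)}$ bits such that, on input $(1^\ell,q,z)$, the algorithm finds the sign of $X(z)$ whenever $|z|\le\ell$ and $X(z)\ne0$.*

**Proof:** Let $p_0$ be an exponential bound above which the congruence of Definition 3.10 holds for all $|z|\le\ell$. By Chebyshev's estimates there is an explicit exponential $p_1$ such that the product $M$ of the primes in $(p_0,p_1]$ satisfies $8|X(z)|\le M\le4^{p_1}$ for all these $z$. Put
$$x_j:=2^jX(z)/M\qquad(0\le j\le2p_1).$$
For each $z$ and $j$ fix an integer nearest to $x_j$. This gives exponentially many integers of exponential bit-length. The nonzero ones have altogether exponentially many prime divisors. Hence there is an exponential prime $q>p_1$ that divides none of them. If $|x_j|>\frac12$, its nearest integer is not a multiple of $q$. So $x_j$ then has distance at least $\frac12$ from $q\mathbf Z$.

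For each prime $p$ dividing $Mq$, let $c_p$ be the inverse of $Mq/p$ modulo $p$. By the remark on products it is computable in $FP^{\#P}$. The Chinese remainder theorem gives $\sum_pc_p/p\equiv1/(Mq)\pmod1$. Therefore
$$\frac{x_j}q\equiv\sum_{p\mid Mq}\ \sum_u\frac{\big(2^jc_p\,\xi(z,p,u)\big)\bmod p}{p}\pmod1.$$
This sum has exponentially many terms, each computable in $FP^{\#P}$. Truncate each term to polynomially many binary places, so that the total error is at most $1/(100q)$. The truncated sum is computable with an oracle in $PP^{PP}$. Multiplying it by $q$ and reducing modulo $q$ into $[-q/2,q/2)$, we obtain a number $\tilde x_j$ with
$$|x_j|\le\tfrac12\ \Rightarrow\ |\tilde x_j-x_j|\le0.01,\qquad\quad|x_j|>\tfrac12\ \Rightarrow\ |\tilde x_j|\ge0.49.\tag{5}$$

Call $j$ *low* if $|\tilde x_j|\le\frac14$. The index $0$ is low, since $|x_0|\le\frac18$. The index $2p_1$ is not low, since $|x_{2p_1}|\ge1$. We bisect, always keeping a low left endpoint and a right endpoint that is not low. After polynomially many steps we have a low $j$ for which $j+1$ is not low.

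By (5), $|\tilde x_j-x_j|\le0.01$ and $2|x_j|=|x_{j+1}|>0.24$. So $\tilde x_j$ has the sign of $x_j$, which is the sign of $X(z)$. ∎

We can now complete the *proof of Theorem 3.3*. By Lemma 3.11 the integers $X(T,C)$, indexed by $(1^s,T,r_T,C)$, form a summable family. The string $a$ consists of $1^s$, the samples $T_1,\ldots,T_\kappa$ of Lemma 3.8, the integers $r_{T_i}$, and the prime $q$ of Lemma 3.12. Its length is $s^{O(1)}$. On input $(a,C)$ the algorithm computes the signs of all $X(T_i,C)$, and it accepts if more than half of them are positive. By Lemmas 3.8 and 3.9 it accepts exactly if $\chi(C)=1$.

For the *proof of Theorem 3.1*, let $\alpha$ list the parameters of $\mathcal N$, and introduce one variable for each of them. On input $x$ the machine $\mathcal M$ visits the gates in topological order. It maintains a single program in these variables. For each visited gate the program has two intermediate results $U,V$ such that $V(\alpha)\ne0$ and the gate has the value $U(\alpha)/V(\alpha)$.

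At a gate $g$, the machine first appends instructions that represent the argument of $\gamma^g$ as such a fraction $U/V$. This argument is at least a threshold $t$ exactly if $(U-tV)V\ge0$ at $\alpha$, where $t$ is one of the variables. These tests are decided by Theorem 3.3, and they identify the relevant piece of $\gamma^g$. The machine then appends instructions for that piece. The comparison with $T_{out}$ is made in the same way.

Powers are computed by repeated squaring, so each gate adds $s^{O(1)}$ instructions. For all inputs $x$, the tested programs thus lie in one set $\mathcal C_{s'}$ with $s'=s^{O(1)}$. The required string consists of the description of $\mathcal N$ without its parameter values, and of the string given by Theorem 3.3 for $\alpha$, padded with zeros to length $s'$. ∎

**Remark 3.13** The last step uses only that the net can be evaluated with polynomially many arithmetic operations and comparisons. Hence Theorem 3.1 also holds with gates for maxima, medians or division. More generally, it holds for nonuniform algebraic circuits with sign tests and any number of real constants.

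## 4 Sigmoid Gates and Further Consequences

Maass's theorem does not apply to $\sigma(y)=1/(1+e^{-y})$. Li, Reichman, Williams and Wu [LRWW] bound the magnitude of the weights in sigmoid nets of depth 2. They point out that for unrestricted weights not even a simulation in $P/\mathrm{poly}$ is known. The familiar substitution of $e^c$ for a weight $c$ makes our result applicable to depth 2.

**Theorem 4.1** *Theorem 3.1 remains true if the following are also allowed:*

*a) gates with activation function $\sigma$, $\tanh$ or $\exp$, all of whose predecessors are input nodes or heaviside gates;*

*b) an arbitrary monotone activation function at the output gate.*

*In particular, polynomial size sigmoid nets with one hidden layer, arbitrary real weights and no output separation compute only functions in $P^{PP^{PP}}/\mathrm{poly}$.*

**Proof:** For a gate as in a), write $Q^g=\sum_ic_iM_i$ with monomials $M_i$. The machine knows the values $M_i\in\{0,1\}$ when it reaches $g$. We list the numbers $e^{c_i}$ in $\alpha$. Then $e^{Q^g}$ is the product of those $e^{c_i}$ with $M_i=1$, and the value of $g$ is a fixed rational function of this product.

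In case b) the set $\{y:\gamma^g(y)\ge T_{out}\}$ is empty, a half-line or all of $\mathbf R$. We list its endpoint, if there is one, in $\alpha$. One sign test then decides membership. ∎

**Theorem 4.2** *The following hold for the nets of Theorems 3.1 and 4.1, without any restriction on the depth.*

*a) If $PP\subseteq P/\mathrm{poly}$, then every array of such nets of polynomial size can be simulated by threshold circuits of polynomial size with weights from $\{-1,0,1\}$. If $PP$ is contained in nonuniform $TC^0$, then these circuits can be taken to have constant depth.*

*b) For every $c$ there is a language in $P^{C_3P}$ whose restriction to $\{0,1\}^n$ is, for all large $n$, not computed by any such net of size at most $n^c$.*

**Proof:** a) If $PP\subseteq P/\mathrm{poly}$, we may replace the inner oracle by circuits. This gives $PP^{PP}\subseteq PP/\mathrm{poly}\subseteq P/\mathrm{poly}$. Hence $\mathcal M^O$ has boolean circuits of polynomial size, and we fix the bits of $a$ in them. Under the stronger hypothesis the circuit value problem lies in $TC^0$, so that $P/\mathrm{poly}=TC^0$.

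b) We use the standard halving argument (see [Aa]). Let $t=n^{O(c)}$ bound the length of the strings $a$ for nets of size at most $n^c$. For large $n$ let $x_1,\ldots,x_{t+1}$ be the first $t+1$ strings in $\{0,1\}^n$. Define bits $b_1,\ldots,b_{t+1}$ successively. Consider the strings $a$ with $|a|\le t$ and $\mathcal M^O(a,x_j)=b_j$ for all $j<i$. Let $b_i$ be the less frequent value of $\mathcal M^O(a,x_i)$ among them, with $b_i=0$ in case of a tie.

There are fewer than $2^{t+1}$ strings at the start, and each step removes at least half of them. So none remains at the end. The language that contains, at length $n$, exactly the $x_i$ with $b_i=1$ therefore differs from every net of size at most $n^c$. All counts are $\#P^O$ functions, so this language lies in $P^{C_3P}$. ∎

**Remark 4.3** By part a), a proof that real weights give deep nets a superpolynomial advantage over digital circuits would show that the permanent has no boolean circuits of polynomial size. The earlier bound yielded this conclusion only for $PSPACE$-complete problems.

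Three questions remain open. We do not know whether one level of counting suffices in Theorem 3.1, or whether piecewise linear nets of arbitrary depth with real weights lie in $P/\mathrm{poly}$. Our method also gives no bound for nets with several hidden layers of sigmoid gates.
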